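\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cav}[1]{\left\langle #1\,\middle|\,\theta\right\rangle}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\tw}{\tilde{\theta}}

\begin{document}

\title{A short derivation of all the moments of Brownian unicycle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Martinelli's formula for the joint moments,
of any order, of the position and the orientation of a Brownian unicycle. The
model is his: the vehicle starts from a known configuration, it is driven
forward along a prescribed path with arbitrary integrable curvature, and its
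shift and rotation are perturbed by independent Brownian noises with variances
proportional to the path length. Once the history of the orientation is fixed,
the position is Gaussian, and its generating function is the exponential of a
single integral. Expanding this exponential and taking one more Gaussian
average gives every moment. No pairings of the noise and no interleavings of
indexes have to be counted, and the powers of the orientation need no separate
computation. The formula comes out in a more compact form, which we identify
with the published one. The same computation shows that the moments determine
the probability distribution. As an application, we recover the expressions
that describe the diffusivity of the motion.
\end{abstract}
{\bf Keywords:} Brownian motion, Unicycle, Active particles, Moment generating
function, Conditionally Gaussian processes.

\tableofcontents

\section{Introduction}

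A self-propelled particle advances along a direction that is itself random, so
its position is in general not Gaussian even when all the noises are. Exact
moments are therefore a basic tool in the study of such particles. Low-order
moments are known under a time-dependent torque \cite{Hag09}. For constant
coefficients, several methods reach higher orders: a recursion for the moments
of the complex position \cite{Bas19}, the Laplace transform of the
Fokker--Planck equation, which also accommodates a white noise on the speed
\cite{She21}, and the expansion of the characteristic function in the wave
vector \cite{Kur17}.

The same question arises in mobile robotics, where the distribution of the
configuration describes the error of dead reckoning. It has been studied through
the Fokker--Planck equation \cite{Zho03} and, in discrete time, through the
exact propagation of moments \cite{Jas21}.

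In this paper we consider the Brownian unicycle of Martinelli \cite{Mar15} (see
also \cite{Mar14}), which is recalled in section \ref{SecModel}. His main
result, equations (17) and (18) of \cite{Mar15}, expresses every joint moment of
position and orientation as a finite sum of multiple integrals over the
noiseless trajectory. His derivation is the only earlier one that we know for
the full formula. It discretizes the motion, expands a product of sums, and
counts three kinds of pairings of the translational noise. It then discards the
higher coincidences of indexes, orders four families of indexes, interleaves
them and passes to the limit. A second computation adds the powers of the
orientation.

We prove the same result, for all orders and for any integrable ratio between
the angular and the linear speed, by averaging over the two noises one at a time
and at the level of generating functions. The translational noise is removed by
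the Gaussian identity
\[
\cav{e^{\xi(x+iy)+\zeta(x-iy)}}
=\exp\int_0^s\Big(f+\frac{K_r}{2}f^2\Big)\,ds',
\qquad f=\xi e^{i\theta}+\zeta e^{-i\theta},
\]
where the mean is taken for a fixed history of the orientation $\theta$ and
$K_r$ is the strength of that noise. The three terms of the square $f^2$ replace
the three kinds of pairings. The four families of indexes become the four
non-constant terms of one integrand, so they never have to be ordered separately
and merged. In the resulting formula, the product of eleven combinatorial
factors in \cite{Mar15} reduces to $p!\,q!/m!$ times a power of $1/2$, and the
nested sums for the orientation reduce to one Hermite polynomial.

The result is stated in section \ref{SecMoments} and proved in appendix
\ref{AppProof}. Appendix \ref{AppMatch} translates it into the notation of
\cite{Mar15}. Appendix \ref{AppLaw} proves that the moments determine the
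distribution, which is asserted in a footnote of \cite{Mar15} without a check of
their growth. Section \ref{SecDiff} applies the formula to the diffusivity, and
section \ref{SecConc} concludes.

Note that the tools are classical and that the moment formula is Martinelli's;
our contribution is the shorter proof and the compact form. The complex
coordinates and the indexing by vectors with entries $\pm1,\pm2$ come from
\cite{Mar15}, which also ends by averaging over independent angular increments.
Conditioning on an independent coefficient process is familiar from stochastic
volatility models \cite{Hul87}. The exponent $f+K_rf^2/2$ is a Feynman--Kac
potential, of the kind that appears in the Fourier-transformed Fokker--Planck
equation of \cite{Kur17}. The expansion in ordered integrals is Kac's moment
method \cite{Kac49}. The closest use of it that we know is by Sun et al.\
\cite[section II A]{Sun25}, who write the moments of one coordinate as sums over
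sequences of signs, for a particle with no torque and no noise on its speed.

\section{Stochastic unicycle model}\label{SecModel}

The vehicle has position $(x,y)$ and orientation $\theta\in\mathbb{R}$. It is
driven forward with known linear and angular speeds $v(t)$ and $\omega(t)$. As in
\cite[equation (3)]{Mar15}, the motion is parametrized by the length
$s=\int v\,dt$ of the noiseless path. With $\mu=\omega/v$, it obeys
\begin{equation}\label{EqModel}
\left[
\begin{aligned}
dx&=\cos\theta\,\big(ds+\sqrt{K_r}\,dW^r\big)\\
dy&=\sin\theta\,\big(ds+\sqrt{K_r}\,dW^r\big)\\
d\theta&=\mu(s)\,ds+\sqrt{K_\theta}\,dW^\theta
\end{aligned}
\right.
\end{equation}
where $W^r$ and $W^\theta$ are independent standard Wiener processes,
$K_r,K_\theta\ge0$ are constants, and the initial configuration is
$(0,0,\theta_0)$. We fix the final length $s>0$ and assume only that $\mu$ is
integrable on $[0,s]$. The third equation gives
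\[
\theta(s')=\tb(s')+\tw(s'),\qquad
\tb(s')\equiv\theta_0+\int_0^{s'}\mu,\qquad
\tw(s')\equiv\sqrt{K_\theta}\,W^\theta(s').
\]
We write $\av{\cdot}$ for the mean value and $\cav{\cdot}$ for the mean value
conditional on the whole path of $\theta$. Two standard facts will be used.

\begin{itemize}
\item Let $X$ be a constant plus a complex linear combination of jointly
Gaussian real variables. Then
\begin{equation}\label{EqGauss}
\av{e^X}=\exp\Big(\av{X}+\tfrac12\av{(X-\av{X})^2}\Big),
\end{equation}
and the left side may be differentiated under the mean with respect to the
coefficients.

\item Given the path of $\theta$, the position $(x(s),y(s))$ is Gaussian, with
\begin{equation}\label{EqCond}
\text{mean }\int_0^s\be\,ds'\quad\text{and covariance }
K_r\int_0^s\be\,\be^T ds',\qquad \be\equiv[\cos\theta,\ \sin\theta]^T.
\end{equation}
Indeed, $W^r$ is independent of $\theta$, so for a given path
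$\int\be\,dW^r$ is the Wiener integral of a known
function.\footnote{The sums $\sum\be\,\Delta W^r$ that define the integral are
conditionally Gaussian and centered, with covariance $\sum\be\,\be^T\Delta s$.
They converge in $L^2$ and these covariances converge for every path, so the
conditional characteristic functions pass to the limit.}
\end{itemize}

\section{Computation of the moments and of the distribution}\label{SecMoments}

Let
\[
u\equiv x(s)+iy(s),\qquad w\equiv x(s)-iy(s),\qquad \tw\equiv\tw(s).
\]
A polynomial in $x(s),y(s),\theta(s)$ is a polynomial in $u,w,\tw$. Hence it is
enough to compute $\langle u^pw^q\tw^r\rangle$. We denote by $\Delta_\beta$ the
simplex $0\le s_1\le\dots\le s_\beta\le s$, and by $\int_{\Delta_\beta}$ the
integral over it with respect to $ds_1\cdots ds_\beta$. For $\beta=0$ there is no
integration.

\subsection{Moments of first and second order}

The lowest orders show how the two noises separate. Set
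$I_k\equiv\int_0^se^{ik\theta}ds'$. From (\ref{EqCond}) we read
\[
\cav{u}=I_1,\qquad \cav{u^2}=I_1^2+K_rI_2,\qquad \cav{uw}=I_1I_{-1}+K_rs .
\]
Only exponentials of $\theta$ remain, and (\ref{EqGauss}) gives their mean
values. With $\tb_j\equiv\tb(s_j)$,
\begin{align}
\av{u}&=\int_{\Delta_1}e^{i\tb_1-K_\theta s_1/2},\qquad
\langle u\tw\rangle=iK_\theta\int_{\Delta_1}s_1\,e^{i\tb_1-K_\theta s_1/2},
\label{EqFirst}\\
\av{u^2}&=2\int_{\Delta_2}e^{i(\tb_1+\tb_2)-K_\theta(3s_1+s_2)/2}
+K_r\int_{\Delta_1}e^{2i\tb_1-2K_\theta s_1},\\
\av{uw}&=K_rs+2\int_{\Delta_2}e^{-K_\theta(s_2-s_1)/2}\cos(\tb_2-\tb_1).
\end{align}

\subsection{Moments of any order}

\begin{theorem}\label{ThmMain}
For the model (\ref{EqModel}) and all integers $p,q,r\ge0$, the moment
$\langle u^pw^q\tw^r\rangle$ exists and
\begin{equation}\label{EqMain}
\langle u^pw^q\tw^r\rangle
=p!\,q!\sum_{m=0}^{\min(p,q)}\frac{(K_rs)^m}{m!}
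\sum_{\bc\in\mathcal{C}(p-m,\,q-m)}\Big(\frac{K_r}{2}\Big)^{d}
\int_{\Delta_\beta}E_{\bc}\,H_r(h_{\bc},K_\theta s),
\end{equation}
where:
\begin{itemize}
\item $\mathcal{C}(p',q')$ is the finite set of the vectors
$\bc=(c_1,\dots,c_\beta)$, of any length $\beta\ge0$ and with entries in
$\{-2,-1,1,2\}$, whose negative entries add up to $-p'$ and whose positive
entries add up to $q'$;

\item $d$ is the number of entries of $\bc$ equal to $\pm2$;

\item for $b=0,\dots,\beta$ we set $k_b\equiv-\sum_{j>b}c_j$ and
$\tau_b\equiv s_{b+1}-s_b$, with $s_0\equiv0$ and $s_{\beta+1}\equiv s$ (thus
$k_0=p-q$ and $k_\beta=0$);

\item $E_{\bc}$ and $h_{\bc}$ are the following functions on $\Delta_\beta$:
\[
E_{\bc}\equiv e^{ik_0\theta_0}\prod_{b=0}^{\beta-1}
e^{ik_b[\tb(s_{b+1})-\tb(s_b)]-k_b^2K_\theta\tau_b/2},
\qquad
h_{\bc}\equiv iK_\theta\sum_{b=0}^{\beta-1}k_b\tau_b ;
\]

\item $H_r$ is the Hermite polynomial
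\[
H_r(h,\nu)\equiv\frac{\partial^r}{\partial\lambda^r}\,
e^{h\lambda+\nu\lambda^2/2}\Big|_{\lambda=0}
=\sum_{a=0}^{\lfloor r/2\rfloor}\frac{r!\,h^{r-2a}\nu^a}{a!\,(r-2a)!\,2^a}.
\]
\end{itemize}
\end{theorem}

\noindent The proof is in appendix \ref{AppProof}. Appendix \ref{AppMatch} checks
that (\ref{EqMain}) is equation (18) of \cite{Mar15}. For $r=0$ we have $H_0=1$,
and it is equation (17) there.

\subsection{From the moments to the distribution}

For complex $\xi$ and $\zeta$, we attach a weight to each possible entry of
$\bc$:
\begin{equation}\label{EqWeights}
g_{-1}\equiv\xi,\qquad g_{1}\equiv\zeta,\qquad
g_{-2}\equiv\frac{K_r}{2}\xi^2,\qquad g_{2}\equiv\frac{K_r}{2}\zeta^2 .
\end{equation}

\begin{corollary}\label{CorLaw}
For the model (\ref{EqModel}) and all complex $\xi,\zeta,\lambda$,
\begin{equation}\label{EqMGF}
\av{e^{\xi u+\zeta w+\lambda\tw}}
=e^{K_rs\xi\zeta+K_\theta s\lambda^2/2}
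\sum_{\bc}g_{c_1}\cdots g_{c_\beta}
\int_{\Delta_\beta}E_{\bc}\,e^{\lambda h_{\bc}},
\end{equation}
where the sum runs over all the finite vectors with entries in $\{-2,-1,1,2\}$
and converges absolutely. The distribution of $(x(s),y(s),\theta(s))$ is
determined by its moments. It has a density if $K_r>0$ and $K_\theta>0$.
\end{corollary}

\noindent The proof is in appendix \ref{AppLaw}. Taking
$\xi=(i\kappa_x+\kappa_y)/2$, $\zeta=(i\kappa_x-\kappa_y)/2$ and
$\lambda=i\kappa_\theta$ in (\ref{EqMGF}) gives the characteristic function of
$(x(s),y(s),\tw)$ at $(\kappa_x,\kappa_y,\kappa_\theta)$.

\section{Diffusivity for arbitrary and for constant ratio between the speeds}
\label{SecDiff}

We illustrate (\ref{EqMain}) on the quantity studied in
\cite[section 4]{Mar15}, the squared distance $D^2\equiv uw$ from the starting
point.

\subsection{Arbitrary ratio}

Let $J(\bc)\equiv\int_{\Delta_\beta}E_{\bc}$. Since $J(-\bc)$ is the conjugate of
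$J(\bc)$, we only need to list the vectors whose first entry is positive. The
cases $p=q=1$ and $p=q=2$ of (\ref{EqMain}), with $r=0$, are
\begin{align}
\av{D^2}={}&K_rs+2\Re J(1,-1),\label{EqD2}\\
\av{D^4}={}&8\Re\big[J(1,1,-1,-1)+J(1,-1,1,-1)+J(1,-1,-1,1)\big]\nonumber\\
&+4K_r\Re\big[J(2,-1,-1)+J(1,-2,1)+J(1,1,-2)\big]\nonumber\\
&+8K_rs\,\Re J(1,-1)+2K_r^2\,\Re J(2,-2)+2K_r^2s^2.\label{EqD4}
\end{align}
The five terms of (\ref{EqD4}) are, in order, $C_{000}$, $C_{100}+C_{120}$,
$C_{111}$, $C_{220}$ and $C_{222}$ of \cite[appendix C]{Mar15}. As a check, let
$K_\theta=0$ and $\mu=0$. Each $J(\bc)$ above is then $s^\beta/\beta!$, and
(\ref{EqD4}) becomes $s^4+6K_rs^3+3K_r^2s^2$. This is the fourth moment of a
Gaussian variable with mean $s$ and variance $K_rs$, as it must be.

\subsection{Constant ratio}

Let $\mu=\mu_0$ be constant, and set
$z_b(\lambda)\equiv ik_b\mu_0+K_\theta(\lambda+ik_b)^2/2$. Then
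\[
E_{\bc}\,e^{h_{\bc}\lambda+K_\theta s\lambda^2/2}
=e^{ik_0\theta_0}\prod_{b=0}^{\beta}e^{z_b(\lambda)\tau_b}.
\]
As a function of $s$, the integral of the last product over $\Delta_\beta$ is a
convolution of $\beta+1$ exponentials. Its Laplace transform is
$\prod_b(z-z_b(\lambda))^{-1}$. Every integral in (\ref{EqMain}) is therefore a
finite sum of residues:
\begin{equation}
\int_{\Delta_\beta}E_{\bc}\,H_r(h_{\bc},K_\theta s)
=\frac{e^{ik_0\theta_0}}{2\pi i}\,
\frac{\partial^r}{\partial\lambda^r}
\oint\frac{e^{zs}\,dz}{\prod_{b=0}^{\beta}(z-z_b(\lambda))}\bigg|_{\lambda=0},
\end{equation}
where the contour is a positively oriented circle around all the poles. For
$\bc=(1,-1)$ and $\lambda=0$ the poles are $0$, $0$ and
$z_1=i\mu_0-K_\theta/2$. If $z_1\neq0$, equation (\ref{EqD2}) becomes
\[
\av{D^2}=K_rs+2\Re\,\frac{e^{z_1s}-1-z_1s}{z_1^2},
\]
which is equation (23) of \cite{Mar15}.

\section{Conclusion}\label{SecConc}

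We obtained all the moments of the Brownian unicycle (\ref{EqModel}) from two
applications of the Gaussian identity (\ref{EqGauss}), with the expansion of one
exponential between them. The first application removes the translational noise
and produces the combinatorial coefficients of \cite{Mar15} as Taylor
coefficients. The second removes the angular noise and supplies the powers of the
orientation at the same time. The argument relies on the independence of the two
noises and on the fact that the orientation evolves independently of the
position.

\appendix

\section{Computation of
\texorpdfstring{$\langle u^pw^q\tw^r\rangle$}{the joint moments}}\label{AppProof}

We prove theorem \ref{ThmMain}.

\paragraph{Average over the translational noise.}
Let $f\equiv\xi e^{i\theta}+\zeta e^{-i\theta}$, so that
$\xi u+\zeta w=\int_0^sf\,(ds'+\sqrt{K_r}\,dW^r)$. By (\ref{EqCond}) and
(\ref{EqGauss}),
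\begin{equation}\label{EqStep1}
\cav{e^{\xi u+\zeta w}}
=\exp\int_0^s\Big(f+\frac{K_r}{2}f^2\Big)ds'
=e^{K_rs\xi\zeta}\exp\int_0^sV\,ds',
\qquad V\equiv\sum_{c=\pm1,\pm2}g_c\,e^{-ic\theta},
\end{equation}
with the weights (\ref{EqWeights}).

\paragraph{Expansion.}
By symmetry,
$\frac{1}{\beta!}\big(\int_0^sV\big)^\beta=\int_{\Delta_\beta}V(s_1)\cdots V(s_\beta)$.
Hence
\begin{equation}\label{EqStep2}
\cav{e^{\xi u+\zeta w}}
=e^{K_rs\xi\zeta}\sum_{\bc}g_{c_1}\cdots g_{c_\beta}
\int_{\Delta_\beta}e^{iY_{\bc}},
\qquad Y_{\bc}\equiv-\sum_{j=1}^{\beta}c_j\,\theta(s_j),
\end{equation}
and the moduli of the terms of the sum add up to at most $\exp(s\sum_c|g_c|)$.
For $\bc\in\mathcal{C}(p',q')$ we have
$g_{c_1}\cdots g_{c_\beta}=(K_r/2)^d\,\xi^{p'}\zeta^{q'}$. Comparing the
coefficients of $\xi^p\zeta^q$ on the two sides gives
\begin{equation}\label{EqCondMoment}
\frac{\cav{u^pw^q}}{p!\,q!}
=\sum_{m=0}^{\min(p,q)}\frac{(K_rs)^m}{m!}
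\sum_{\bc\in\mathcal{C}(p-m,\,q-m)}\Big(\frac{K_r}{2}\Big)^d
\int_{\Delta_\beta}e^{iY_{\bc}} .
\end{equation}
This is a finite sum with integrands of modulus one. In particular, the case
$p=q$ shows that $|u|$ has finite moments of all orders, so $u^pw^q\tw^r$ is
integrable.

\paragraph{Average over the angular noise.}
Writing each $\theta(s_j)$ as $\theta_0$ plus a sum of increments, we have
\[
Y_{\bc}=k_0\theta_0+\sum_{b=0}^{\beta}k_b\,[\theta(s_{b+1})-\theta(s_b)].
\]
The random part of $iY_{\bc}+\lambda\tw$ is thus
$\sum_{b=0}^\beta(\lambda+ik_b)[\tw(s_{b+1})-\tw(s_b)]$. These increments are
independent centered Gaussian variables with variances $K_\theta\tau_b$, so
(\ref{EqGauss}) gives
\begin{equation}\label{EqStep3}
\av{e^{iY_{\bc}+\lambda\tw}}
=E_{\bc}\prod_{b=0}^{\beta}e^{K_\theta\tau_b(ik_b\lambda+\lambda^2/2)}
=E_{\bc}\,e^{h_{\bc}\lambda+K_\theta s\lambda^2/2}.
\end{equation}
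The $r$-th derivative at $\lambda=0$ is
$\langle e^{iY_{\bc}}\tw^r\rangle=E_{\bc}H_r(h_{\bc},K_\theta s)$. Multiplying
(\ref{EqCondMoment}) by $\tw^r$, taking the mean and using Fubini's theorem, we
obtain (\ref{EqMain}). \qed

\section{Computation of the coefficients in the published form}\label{AppMatch}

This appendix is only a change of notation. The quantity $p-q+\Phi_b$ of
\cite{Mar15}, where $\Phi_b=c_1+\dots+c_b$, is our $k_b$. Equation (18) of
\cite{Mar15} therefore reads
\begin{equation}\label{EqPublished}
\langle u^pw^q\tw^r\rangle
=\sum_{n,l,m}K_r^n\,s^mA_{nlm}\sum_{\bc}\int_{\Delta_\beta}E_{\bc}\,R_{\bc},
\end{equation}
with
\begin{align*}
A_{nlm}&=\binom{p}{2n-l}\binom{q}{l}\binom{2n-l}{m}\binom{l}{m}\,m!\,
(2\rho-1)!!\,(2\eta-1)!!\;\rho!\,\eta!\,\sigma!\,\chi!\,,\\
R_{\bc}&=\sum_{\boldsymbol{\gamma}}
\frac{r!\,(\gamma_{\beta+1}-1)!!\,K_\theta^{r/2}}
{\gamma_1!\cdots\gamma_{\beta+1}!}
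\prod_{b=0}^{\beta}\tau_b^{\gamma_{b+1}/2}
\prod_{b=0}^{\beta-1}\sum_{a=0}^{\lfloor\gamma_{b+1}/2\rfloor}
\frac{\gamma_{b+1}!\,\big(ik_b\sqrt{K_\theta\tau_b}\big)^{\gamma_{b+1}-2a}}
{a!\,(\gamma_{b+1}-2a)!\,2^a},
\end{align*}
where:
\begin{itemize}
\item $n,l,m$ run over the non-negative integers for which
$\rho\equiv\frac{2n-l-m}{2}$, $\sigma\equiv p-2n+l$, $\chi\equiv q-l$ and
$\eta\equiv\frac{l-m}{2}$ are non-negative integers, and $(-1)!!=1$;

\item $\bc$ runs over the vectors with $\rho,\sigma,\chi,\eta$ entries equal to
$-2,-1,1,2$, respectively;

\item $\boldsymbol{\gamma}$ runs over the vectors of $\beta+1$ non-negative
integers with sum $r$ and with $\gamma_{\beta+1}$ even.\footnote{In \cite{Mar15}
these integers are called positive, but zero must be allowed, as in the
multinomial theorem used there. Otherwise the sum would be empty for $p=r=1$,
$q=0$, in contradiction with (\ref{EqFirst}).}
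\end{itemize}

Group the vectors in (\ref{EqMain}) by their numbers $\rho,\sigma,\chi,\eta$ of
entries of each kind. The constraints are $2\rho+\sigma=p-m$ and
$2\eta+\chi=q-m$. Setting $n=m+\rho+\eta$ and $l=m+2\eta$ matches these groups
one to one with the triples $(n,l,m)$ above, and $d=\rho+\eta=n-m$. Since
$(2\rho-1)!!\,\rho!=(2\rho)!/2^\rho$,
\[
\binom{p}{2\rho+m}\binom{2\rho+m}{m}(2\rho-1)!!\,\rho!\,\sigma!
=\frac{p!}{m!\,2^\rho},
\]
and likewise with $q,\eta,\chi$ in place of $p,\rho,\sigma$. Hence
$A_{nlm}=p!\,q!/(m!\,2^d)$, and the coefficients in (\ref{EqMain}) and
(\ref{EqPublished}) agree.

It remains to see that $R_{\bc}=H_r(h_{\bc},K_\theta s)$. Let
$\nu_b\equiv K_\theta\tau_b$. Leibniz's rule, applied to the product in
(\ref{EqStep3}), gives
\[
H_r(h_{\bc},K_\theta s)
=\sum_{\gamma_1+\dots+\gamma_{\beta+1}=r}
\frac{r!}{\gamma_1!\cdots\gamma_{\beta+1}!}
\prod_{b=0}^{\beta}\nu_b^{\gamma_{b+1}/2}\,
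H_{\gamma_{b+1}}\big(ik_b\sqrt{\nu_b},1\big).
\]
For $b<\beta$, the Hermite factor is the sum over $a$ in $R_{\bc}$. For $b=\beta$
it is $H_{\gamma_{\beta+1}}(0,1)$, which equals $(\gamma_{\beta+1}-1)!!$ if
$\gamma_{\beta+1}$ is even and vanishes otherwise. The right side is therefore
$R_{\bc}$, and (\ref{EqMain}) is (\ref{EqPublished}). \qed

\section{Computation of the generating function}\label{AppLaw}

We prove corollary \ref{CorLaw}. The real part of $\xi u+\zeta w$ is again a
linear combination of $u$ and $w$. By (\ref{EqStep1}), the conditional mean of
$|e^{\xi u+\zeta w}|$ is then bounded by a constant, so
$e^{\xi u+\zeta w+\lambda\tw}$ is integrable. Multiply (\ref{EqStep2}) by
$e^{\lambda\tw}$. The moduli of the terms add up to at most a constant times
$|e^{\lambda\tw}|$, so we may average term by term. Equation (\ref{EqStep3}) then
gives (\ref{EqMGF}), with absolute convergence.

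In particular, every real linear combination $X$ of $x(s),y(s),\theta(s)$
satisfies
\[
\av{\cosh X}=\sum_{n\ge0}\frac{\av{X^{2n}}}{(2n)!}<\infty .
\]
The same holds under any other distribution with the same moments. Under both,
dominated convergence gives $\av{e^{iX}}=\sum_n i^n\av{X^n}/n!$. The two
distributions have the same characteristic function, so they coincide.

Finally, let $K_r,K_\theta>0$. The covariance in (\ref{EqCond}) is singular only
if the continuous path $\theta$ is constant, which has probability zero. Given
the path, the position thus has a density almost surely. Let
$N\subset\mathbb{R}^3$ be a Borel set of measure zero. Since $\theta(s)$ has a
density, the section of $N$ at height $\theta(s)$ almost surely has area zero.
The conditional probability that the configuration lies in $N$ is then zero, and
so is its probability. \qed

\end{document}
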